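\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\NI}{\mathrel{|}\joinrel\sim}
\newcommand{\oK}{\overline{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\true}{\mathbf{true}}
\newcommand{\false}{\mathbf{false}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Alt}{\operatorname{Alt}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lra}{\leftrightarrow}

\title{Why rational closure?\\
A uniqueness theorem for finite conditional knowledge bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lehmann and Magidor offered rational closure as one account, presumably
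among many, of what a conditional knowledge base entails. This paper derives
it from structural requirements, for finite bases over a propositional
language with infinitely many variables. Suppose an entailment operation
respects preferential reasoning, is cumulative, treats a new variable as
irrelevant, and is invariant under invertible changes of vocabulary. We prove
that each of its values is the rational closure with some, possibly none, of
its highest ranks declared impossible. Rational closure is therefore the least
such operation and the only one that preserves consistency, and Rational
Monotonicity is a consequence of the requirements. Without any invariance
assumption, we prove that every preferential, consistency-preserving proper
extension of rational closure violates both halves of cumulativity. Finally,
among the groups of changes of vocabulary that allow variables to be renamed
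and negated, we determine those for which the uniqueness theorem holds: they
are the groups whose truth functions are functionally complete.
\end{abstract}

\section{Introduction}

\subsection{Background}

A conditional knowledge base is a set of assertions $\alpha\NI\beta$, read
``if $\alpha$ then normally $\beta$''. Lehmann and Magidor~\cite{LM} asked
which further assertions such a base entails. The preferential rules
of~\cite{KLM} give too few: from \emph{birds fly} they do not yield
\emph{green birds fly}. Lehmann and Magidor constructed a stronger operation,
rational closure, and defended two theses. The first is that the entailed
assertions should satisfy the rule of Rational Monotonicity. The second is
that they should, in addition, include the rational closure.

A distinctive feature of~\cite{LM} is its attention to \emph{global}
properties, those of the mapping from a base to its consequences. The chief
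one is cumulativity: an agent who writes down one of its conclusions, and
starts again from the enlarged base, reaches the same conclusions as before.
Rational closure is cumulative. Its authors did not suggest that properties of
this kind might determine it. They expected their question to have no unique
answer, although they knew of no other natural construction obeying the first
thesis. They also asked for constructions that obey the second thesis and let
exceptional classes inherit more. Several extensions of rational closure have
since been proposed~\cite{Lex,CMV,GG,KB}. The first of them, the lexicographic
closure, was seen at once not to be cumulative.

We show that global properties do determine the answer. Throughout, bases are
finite and, unless we say otherwise, the language is propositional with
infinitely many variables. Consider the following requirements on an
entailment operation.
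\begin{enumerate}
\item The consequences of a base include the base and are closed under the
preferential rules.
\item The operation is cumulative.
\item If $\alpha\NI\beta$ is in the base and the variable $r$ does not occur
in the base, then $\alpha\wedge r\NI\beta$ is entailed.
\item Entailment is preserved when a variable $p$ is replaced everywhere by
$p\lra\varphi$, where $p$ does not occur in $\varphi$.
\end{enumerate}
The third requirement is the inference about green birds. Given the first two,
the fourth follows from the demand that introducing an abbreviation should not
affect conclusions in the old vocabulary. None of the four mentions ranks,
minimal models or Rational Monotonicity.

Our main result, Theorem~\ref{the:main}, says that rational closure is the
least operation meeting these requirements. Any other one differs from it only
by declaring the most exceptional situations impossible. For such operations,
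then, both theses of~\cite{LM} are theorems. If we also ask that nothing be
declared impossible unless preferential reasoning already does so, rational
closure is the only answer.

Two further theorems go with this one. Theorem~\ref{the:rigid} drops the fourth
requirement. It shows that a preferential, consistency-preserving operation
that extends rational closure and keeps even one half of cumulativity is
rational closure. So the search proposed in~\cite{LM} cannot succeed without
giving up the global properties established there.
Theorem~\ref{the:groups} says exactly how far the fourth requirement may be
weakened, once invariance under renaming and negating variables is granted.

\subsection{Plan of this paper}

Section~\ref{sec:prelim} recalls what is needed from~\cite{KLM,LM}, and
Section~\ref{sec:post} states the postulates. Section~\ref{sec:lower} shows
that they force every conclusion of rational closure.
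Section~\ref{sec:upper} shows that cumulativity leaves no room for others.
Section~\ref{sec:main} contains the main theorem, its consequences, and a
comparison with earlier work. Section~\ref{sec:sharp} shows that the
hypotheses are needed. It uses a lemma on permutation groups, proved in
Appendix~\ref{app}, on which nothing in the earlier sections depends.

\section{Preferential relations and rational closure}
\label{sec:prelim}

\subsection{Introduction}

The material of this section is known. Let $\cL$ be the propositional language
on a countably infinite set of variables. We often identify a formula with the
set of worlds that satisfy it. Thus $\alpha\subseteq\beta$ means that $\alpha$
logically implies $\beta$, and $\alpha$ \emph{meets} $\beta$ when
$\alpha\wedge\beta$ is satisfiable. An assignment to a finite set of variables
is identified with the corresponding conjunction of literals. Using a new
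variable, any satisfiable formula can be split into two disjoint satisfiable
parts. A \emph{base} is a finite set of assertions.

\subsection{Preferential relations}

A set of assertions is a \emph{preferential relation} if it contains every
$\alpha\NI\alpha$, is closed under replacing an antecedent by an equivalent
formula and a consequent by a weaker one, and is closed under the rules
\textbf{And}, \textbf{Or} and \textbf{Cautious Monotonicity}:
\[
\frac{\alpha\NI\beta\quad\alpha\NI\gamma}{\alpha\NI\beta\wedge\gamma}
\qquad
\frac{\alpha\NI\gamma\quad\beta\NI\gamma}{\alpha\vee\beta\NI\gamma}
\qquad
\frac{\alpha\NI\beta\quad\alpha\NI\gamma}{\alpha\wedge\beta\NI\gamma}.
\]
It is then closed under the rule \textbf{S}, which leads from
$\alpha\wedge\beta\NI\gamma$ to $\alpha\NI\beta\to\gamma$. The least
preferential relation containing $K$ is denoted by $K^p$. A formula $\alpha$
is \emph{inconsistent} for a relation that contains $\alpha\NI\false$. A
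preferential relation is \emph{rational} if it satisfies \textbf{Rational
Monotonicity}: whenever it contains $\alpha\NI\gamma$ but not
$\alpha\NI\neg\beta$, it contains $\alpha\wedge\beta\NI\gamma$.

A \emph{preferential model} is a strictly partially ordered set of states,
each labeled by a world, in which every state satisfying a formula is equal to
or above a minimal such state. It satisfies $\alpha\NI\beta$ if the minimal
states for $\alpha$ satisfy $\beta$. It is \emph{ranked} if its order comes
from a linearly ordered set of levels. The relations defined by preferential
models are exactly the preferential ones~\cite{KLM}, and those defined by
ranked models are exactly the rational ones~\cite[Section~3.6]{LM}.

As in~\cite[Section~5.3]{LM}, we write $a<b$ for the \emph{assertion}
$a\vee b\NI\neg b$.

\begin{lemma}
\label{le:order}
The following hold in any preferential relation.
\begin{enumerate}
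\item $\alpha\NI\beta$ iff $\alpha\wedge\beta<\alpha\wedge\neg\beta$.
\item $b$ is inconsistent iff $\false<b$, iff $b<b$.
\item If $a<b$, $a\subseteq a'$ and $b'\subseteq b$, then $a'<b'$.
\item $a<\false$; and if $a<b$ and $a<b'$, then $a<b\vee b'$.
\item If $a<b$ and $b<c$, then $a<c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a preferential model of the relation. It satisfies $a<b$ iff every state
satisfying $b$ has, strictly below it, a state satisfying $a$. This gives
items 3--5. Items 1 and 2 follow from the definition of $<$.
\end{proof}

We shall use these facts freely. In particular, if $a<b$ and $b<a$, then
$a\vee b$ is inconsistent.

\subsection{The layers of a base}

For a base $K$ and a formula $F$, let
\[
T_K(F)=\bigwedge\{\alpha\to\beta \;:\; \alpha\NI\beta\in K
\text{ and $\alpha$ does not meet $F$}\}.
\]
The map $T_K$ is monotone, and $F\subseteq T_K(F)$. Put $F_0=\false$ and
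$F_{i+1}=T_K(F_i)$. Let $n$ be the first index for which $F_{n+1}$ is
equivalent to $F_n$. Then $F_n$ is the least fixed point of $T_K$. The
\emph{layers} of $K$ are the satisfiable formulas
\[
E_i=F_{i+1}\wedge\neg F_i\qquad(0\le i<n).
\]
The \emph{rank} $\rk\alpha$ is the least $i$ such that $\alpha$ meets $E_i$,
and is $\infty$ if there is none. This is the rank of~\cite{LM}: the formula
$F_{i+1}$ is the material counterpart of the set called $C_i$ there. The next
statement, from~\cite[Sections~2.6, 5.6 and~5.8]{LM}, may serve as the
definition of the rational closure $\oK$.

\begin{theorem}[Lehmann and Magidor]
\label{the:LM}
The assertion $\alpha\NI\beta$ is in $\oK$ iff
$\rk\alpha<\rk(\alpha\wedge\neg\beta)$ or $\rk(\alpha\wedge\neg\beta)=\infty$.
The relation $\oK$ is rational and contains $K$. A formula is inconsistent for
$\oK$ iff it is inconsistent for $K^p$, iff its rank is $\infty$.
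\end{theorem}

Thus $\oK$ is defined by the ranked model with levels $E_0,\dots,E_{n-1}$, and
it contains $a<b$ whenever $\rk a<\rk b$.

\section{Entailment operations}
\label{sec:post}

\subsection{Introduction}

An \emph{operation} is any mapping $\cC$ from bases to sets of assertions. It
need not be computable, and it may depend on the way a base is worded. We list
the postulates and check that rational closure satisfies them.

\subsection{The postulates}

An \emph{elementary recoding} is the substitution of $p\lra\varphi$ for a
variable $p$, where $p$ does not occur in $\varphi$. It is its own inverse, up
to logical equivalence, and so loses no information.

\begin{definition}
An operation $\cC$ is \emph{coherent} if it satisfies the following five
postulates, for all bases $K$ and assertions $\cA$.
\begin{description}
\item[Preferentiality.] $\cC(K)$ is a preferential relation containing $K$.
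\item[Global Cut.] If $\cA\in\cC(K)$, then $\cC(K\cup\{\cA\})\subseteq\cC(K)$.
\item[Global Cautious Monotonicity.] If $\cA\in\cC(K)$, then
$\cC(K)\subseteq\cC(K\cup\{\cA\})$.
\item[Irrelevance.] If $\alpha\NI\beta\in K$ and the variable $r$ does not
occur in $K$, then $\alpha\wedge r\NI\beta\in\cC(K)$.
\item[Recoding.] If $\cA\in\cC(K)$ and $\sigma$ is an elementary recoding,
then $\sigma\cA\in\cC(\sigma K)$.
\end{description}
\end{definition}

An operation is \emph{cumulative} if it satisfies the second and third
postulates. It \emph{preserves consistency} if every formula inconsistent for
$\cC(K)$ is inconsistent for $K^p$. It \emph{extends rational closure} if
$\oK\subseteq\cC(K)$ for every $K$. It is \emph{syntax independent} if
$\cC(K)$ depends only on $K^p$.

\begin{lemma}
\label{le:recip}
Let $\cC$ be cumulative. If $K\subseteq\cC(K')$ and $K'\subseteq\cC(K)$, then
$\cC(K)=\cC(K')$. If $\cC$ also satisfies Preferentiality, it is syntax
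independent.
\end{lemma}
\begin{proof}
Adding assertions one at a time gives $\cC(K)=\cC(K\cup K')=\cC(K')$. The
second claim is a special case of the first.
\end{proof}

\subsection{Truncations of rational closure}

For $m\in\{0,1,\dots,\infty\}$, let $\oK[m]$ be the rational relation defined
by the ranked model that keeps only the layers $E_i$ with $i<m$. Explicitly,
\[
\oK[m]=\oK\cup\{\alpha\NI\beta \;:\; \rk(\alpha\wedge\neg\beta)\ge m\}.
\]
The relation $\oK[0]$ contains every assertion. The relation $\oK[1]$ is
classical entailment, with $\NI$ read as material implication. For $m\ge n$ we
have $\oK[m]=\oK$. For $m=\infty$, the cumulativity asserted in the next lemma
is due to Lehmann and Magidor~\cite[Section~5.5]{LM}.

\begin{lemma}
\label{le:sound}
For every $m$, the operation $K\mapsto\oK[m]$ is coherent. In particular,
rational closure is coherent.
\end{lemma}
\begin{proof}
Preferentiality is clear. Conjoining a new variable to a formula in the
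variables of $K$ does not change its rank, and this gives Irrelevance. An
elementary recoding $\sigma$ is an automorphism of the Boolean algebra of
formulas. So the layers of $\sigma K$ are the $\sigma E_i$, and this gives
Recoding.

Let $\alpha\NI\beta\in\oK[m]$ and $K'=K\cup\{\alpha\NI\beta\}$. Let $i<m$. If
$\alpha$ does not meet $F_i$, then $\rk\alpha\ge i$. Hence
$\rk(\alpha\wedge\neg\beta)>i$, that is, $F_{i+1}\subseteq\alpha\to\beta$.
Whether or not $\alpha$ meets $F_i$, therefore, $T_{K'}(F_i)$ is equivalent to
$F_{i+1}$. By induction, $K$ and $K'$ have the same layers below $m$, and
$\overline{K'}[m]=\oK[m]$.
\end{proof}

\section{Coherent operations extend rational closure}
\label{sec:lower}

\subsection{Introduction}

A base may have very few symmetries, and then an invariance postulate says
little about it directly. We get around this by weakening the base to a
\emph{skeleton}, which makes no distinctions inside a layer. Irrelevance and
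Recoding force the skeleton to entail the whole rational closure, and with it
the original base. Cumulativity then carries the conclusions back.

\subsection{Neutral formulas}

A \emph{cell} of $K$ is a satisfiable conjunction obtained by choosing, for
each antecedent and each consequent in $K$, either that formula or its
negation. The cells partition the worlds, and every layer is a union of cells.

\begin{lemma}
\label{le:sym}
Let $\cC$ be syntax independent and satisfy Preferentiality and Recoding. Let
$V$ be a finite set of variables containing those of $K$, and let $\pi$ be a
permutation of the assignments to $V$ that maps each cell of $K$ onto itself.
If $\alpha$ and $\beta$ are formulas over $V$ and $\alpha\NI\beta\in\cC(K)$,
then $\pi\alpha\NI\pi\beta\in\cC(K)$.
\end{lemma}
\begin{proof}
Since the cube is a connected graph, $\pi$ is a product of transpositions,
each exchanging two assignments that differ at a single variable $p$. Such a
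transposition is effected by substituting $p\lra\varphi$ for $p$, where
$\varphi$ is false exactly at the common restriction of the two assignments to
$V-\{p\}$. By repeated use of Recoding, $\pi\alpha\NI\pi\beta\in\cC(K')$, where
$K'$ differs from $K$ only by the replacement of formulas with equivalent
ones. Syntax independence gives $\cC(K')=\cC(K)$.
\end{proof}

\begin{definition}
A formula is \emph{neutral} for $K$ if it meets every cell of $K$. An
operation $\cC$ satisfies \textbf{\upshape Neutrality} if
$\alpha\wedge\gamma\NI\beta\in\cC(K)$ whenever $\alpha\NI\beta\in K$ and
$\gamma$ is neutral for $K$.
\end{definition}

\begin{lemma}
\label{le:neutral}
Every coherent operation satisfies Neutrality.
\end{lemma}
\begin{proof}
Let $\alpha\NI\beta\in K$ and let $\gamma$ be neutral. Let $V$ be a set of $k$
variables containing those of $K$ and $\gamma$. Take $k$ further variables
$r_1,\dots,r_k$, and put $\rho=r_1\wedge\dots\wedge r_k$. By Irrelevance,
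$\alpha\wedge r_1\NI\beta\in\cC(K)$. By cumulativity, this assertion may be
added to $K$ without changing $\cC(K)$. After $k$ such steps we obtain
$\alpha\wedge\rho\NI\beta\in\cC(K)$.

We now count assignments to $V\cup\{r_1,\dots,r_k\}$. For each cell $D$, the
formula $D\wedge\rho$ has at least one and at most $2^k$ of them. The formula
$D\wedge\gamma$ has at least $2^k$.

Let $w$ be an assignment satisfying $\alpha\wedge\gamma\wedge\neg\beta$. In
each cell $D$, choose a subset of $D\wedge\gamma$ of the same size as
$D\wedge\rho$, and include $w$ if it lies in $D$. Let $\rho'$ be the union of
these subsets. Some permutation preserves every cell and maps $\rho$ onto
$\rho'$. By Lemmas~\ref{le:recip} and~\ref{le:sym}, $\cC(K)$ contains
$\alpha\wedge\rho'\NI\beta$, that is,
\[
\alpha\wedge\rho'\wedge\beta<\alpha\wedge\rho'\wedge\neg\beta .
\]
Since $w\subseteq\rho'\subseteq\gamma$, it contains
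$\alpha\wedge\gamma\wedge\beta<w$. Taking the disjunction of all such $w$, we
get $\alpha\wedge\gamma\wedge\beta<\alpha\wedge\gamma\wedge\neg\beta$, as
required.
\end{proof}

\subsection{The skeleton of a base}

\begin{definition}
The \emph{skeleton} of $K$ is the base
$K^s=\{\neg F_i\NI F_{i+1} : 0\le i\le n\}$.
\end{definition}

The skeleton says that $E_i<\neg F_{i+1}$ for $i<n$, and that $\neg F_n$ is
inconsistent. Its cells are the layers of $K$, together with $\neg F_n$ if
this formula is satisfiable.

\begin{lemma}
\label{le:skel}
$K^s\subseteq K^p$.
\end{lemma}
\begin{proof}
Suppose $\alpha\NI\beta\in K$ and $\alpha$ does not meet $F_i$. Then $\alpha$
is equivalent to $\neg F_i\wedge\alpha$, and the rule \textbf{S} gives
$\neg F_i\NI\alpha\to\beta$. The conjunction of all these consequents is
$F_{i+1}$.
\end{proof}

\begin{lemma}
\label{le:lower}
Let $\cC$ be cumulative and satisfy Preferentiality and Neutrality. Then
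$\oK\subseteq\cC(K^s)=\cC(K)$ for every base $K$.
\end{lemma}
\begin{proof}
Let $\alpha\NI\beta\in\oK$. If $\rk\alpha=\infty$, then
$\alpha\subseteq\neg F_n$. So $\alpha$ is inconsistent for $\cC(K^s)$, and
$\alpha\NI\beta\in\cC(K^s)$.

Suppose $\rk\alpha=i<n$. The formula $\gamma=\alpha\vee\neg E_i$ meets $E_i$
and includes every other cell of $K^s$. It is therefore neutral for $K^s$, and
$\cC(K^s)$ contains $\neg F_i\wedge\gamma\NI F_{i+1}$, that is,
\[
\alpha\wedge E_i<\neg F_{i+1}.
\]
Since $\rk(\alpha\wedge\neg\beta)>i$, we have
$\alpha\wedge E_i\subseteq\alpha\wedge\beta$ and
$\alpha\wedge\neg\beta\subseteq\neg F_{i+1}$. By Lemma~\ref{le:order},
$\alpha\NI\beta\in\cC(K^s)$.

Hence $K\subseteq\oK\subseteq\cC(K^s)$. Also $K^s\subseteq\cC(K)$, by
Lemma~\ref{le:skel}. Lemma~\ref{le:recip} gives $\cC(K)=\cC(K^s)$.
\end{proof}

\begin{example}[Contraposition]
Let $K=\{b\NI f\}$. Apart from trivial assertions, its skeleton is
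$\{\true\NI b\to f\}$. Both $b$ and $\neg f$ are neutral for the skeleton. The
first lets us recover $b\NI f$, and the second gives $\neg f\NI\neg b$. Every
coherent operation therefore draws this contrapositive from $K$.
\end{example}

\section{Extensions of rational closure}
\label{sec:upper}

\subsection{Introduction}

An operation that goes beyond rational closure must treat some part of a layer
as less plausible than a formula of no smaller rank. We record that judgment
in the base for one piece of the part only. Rational closure then separates
this piece from the others, although it was chosen arbitrarily. The conflicts
that result are the subject of this section. No invariance postulate is used.

\begin{lemma}
\label{le:demote}
Let $d\subseteq E_i$ and $\rk a\ge i$, and let $K'=K\cup\{a<d\}$. The formulas
$F'_j$ of $K'$ satisfy $F'_j=F_j$ for $j\le i$, and
$F'_{i+1}=F_{i+1}\wedge\neg d$. If $e\subseteq E_i$ is satisfiable and disjoint
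from $d$, then $e<d$ is in $\overline{K'}$.
\end{lemma}
\begin{proof}
For $j\le i$, the new antecedent $a\vee d$ does not meet $F_j$. Hence
$T_{K'}(F_j)=F_{j+1}\wedge\neg d$, which is $F_{j+1}$ when $j<i$. The first
claim follows by induction. For $K'$, the formula $e$ has rank $i$ and $d$ has
a larger rank.
\end{proof}

\subsection{The two halves of cumulativity}

\begin{lemma}
\label{le:cut}
Let $\cC$ extend rational closure and satisfy Preferentiality and Global Cut.
Suppose $\alpha\NI\beta\in\cC(K)-\oK$. Then $i=\rk(\alpha\wedge\neg\beta)$ is
finite, and the formula $\alpha\wedge\neg\beta\wedge E_i$, which has rank $i$,
is inconsistent for $\cC(K)$.
\end{lemma}
\begin{proof}
By Theorem~\ref{the:LM}, $i$ is finite and $a=\alpha\wedge\beta$ has rank at
least $i$. Split $\alpha\wedge\neg\beta\wedge E_i$ into two disjoint
satisfiable formulas $d$ and $e$. The assertion $a<d$ is in $\cC(K)$. Put
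$K'=K\cup\{a<d\}$. By Lemma~\ref{le:demote} and Global Cut,
\[
(e<d)\in\overline{K'}\subseteq\cC(K')\subseteq\cC(K).
\]
Exchanging $d$ and $e$, we find that $d<e$ is in $\cC(K)$ too. So $d\vee e$ is
inconsistent for $\cC(K)$.
\end{proof}

\begin{theorem}
\label{the:rigid}
Let $\cC$ satisfy Preferentiality, preserve consistency and extend rational
closure. If $\cC$ satisfies either Global Cut or Global Cautious Monotonicity,
then $\cC(K)=\oK$ for every base $K$.
\end{theorem}
\begin{proof}
Formulas of finite rank are consistent for $K^p$, and hence for $\cC(K)$. So
Lemma~\ref{le:cut} settles the case of Global Cut.

Assume Global Cautious Monotonicity. Call a base a \emph{descendant} of $K$ if
it is reached from $K$ by finitely many steps, each adding an assertion that
$\cC$ draws from the current base. No conclusion is lost in such a step.
Moreover, if $K'$ is reached from $K$ in one step, then
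$K^p\subseteq(K')^p\subseteq\cC(K)$, so $K^p$ and $(K')^p$ have the same
inconsistent formulas. It follows that a formula of finite rank for $K$ has
finite rank for every descendant $K'$, and is consistent for $\cC(K')$.

Suppose $\alpha\NI\beta\in\cC(K)-\oK$. Put $i=\rk(\alpha\wedge\neg\beta)$,
$a=\alpha\wedge\beta$ and $b=\alpha\wedge\neg\beta\wedge E_i$. As before, $i$
is finite, $\rk a\ge i$, and $a<b$ is in $\cC(K)$. Split $b$ into three
disjoint satisfiable formulas $b_1,b_2,b_3$, and form the descendants
\[
K_1=K\cup\{a<b_3\},\quad K_2=K_1\cup\{a<b_2\},\quad K_3=K_2\cup\{a<b_1\}.
\]
By Lemma~\ref{le:demote}, $b_2<b_3$ is in $\cC(K_1)$. For $K_1$, the formula
$b_1\vee b_2$ still lies in layer $i$, and $a$ still has rank at least $i$. A
second application of the lemma puts $b_1<b_2$ in $\cC(K_2)$. Both assertions
are therefore in $\cC(K_3)$. A third application shows that the formulas
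$F'_j$ of $K_3$ satisfy $F'_j=F_j$ for $j\le i$.

We claim that $b$ lies in a single layer of $K_3$. Let $t$ be its rank for
$K_3$, so that $i\le t<\infty$. Some $b_k$ meets $F'_{t+1}=T_{K_3}(F'_t)$. The
assertion $a<b_k$ cannot then contribute its conjunct $\neg b_k$ to this
formula, so $a\vee b_k$ meets $F'_t$. Since $b$ does not meet $F'_t$, the
formula $a$ does. Hence none of the three added assertions contributes, and
\[
F'_{t+1}=T_K(F'_t)\supseteq T_K(F_i)=F_{i+1}\supseteq b .
\]
This proves the claim.

Finally, $K_4=K_3\cup\{b_1<b_2\}$ is a descendant. Lemma~\ref{le:demote},
applied to layer $t$ of $K_3$, puts $b_3<b_2$ in $\cC(K_4)$. But $b_2<b_3$ is
there as well. So $b_2$ is inconsistent for $\cC(K_4)$, although it has finite
rank for $K$. This is a contradiction.
\end{proof}

\subsection{Comparison with the lexicographic closure}

Lehmann~\cite[Examples~9 and~10]{Lex} showed that adding an entailed default
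to a base can create conclusions of the lexicographic closure, and can also
destroy them. He suggested that this sensitivity is inherent in a presumptive
reading of defaults. Theorem~\ref{the:rigid} shows that both effects occur in
\emph{every} preferential, consistency-preserving proper extension of rational
closure, whatever reading lies behind it.

The proof also locates the failures. If $\cC(K)\ne\oK$, then Global Cut fails
at $K$ itself, and Global Cautious Monotonicity fails within four additions to
$K$. If every antecedent in $K$ has finite rank, the same is true of all the
bases used. The theorem therefore applies also to operations defined only on
such bases, as is customary for system~W~\cite{KB}.

\section{The uniqueness of rational closure}
\label{sec:main}

\subsection{Introduction}

We now combine the two preceding sections. We then draw three consequences,
give two variants with different hypotheses, and compare the result with
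earlier work.

\subsection{The main theorem}

\begin{theorem}
\label{the:main}
Consider operations on the finite bases of a propositional language with
countably infinitely many variables.
\begin{enumerate}
\item If $\cC$ is coherent, then for each base $K$ there is an $m$ such that
$\cC(K)=\oK[m]$. In particular, $\cC(K)$ is rational, contains $\oK$, and
agrees with $\oK$ on every antecedent that is consistent for $\cC(K)$.
\item Rational closure is the least coherent operation.
\item Rational closure is the only coherent operation that preserves
consistency.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\cC$ be coherent. By Lemmas~\ref{le:neutral} and~\ref{le:lower}, it
extends rational closure, and $\cC(K)=\cC(K^s)$. Let $m$ be the least rank of
a formula inconsistent for $\cC(K)$. The value $\infty$ is allowed. By
Lemma~\ref{le:cut}, every $\alpha\NI\beta$ in $\cC(K)-\oK$ has
$\rk(\alpha\wedge\neg\beta)\ge m$. Thus
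\[
\oK\subseteq\cC(K)\subseteq\oK[m].
\]
If $m=\infty$, this proves item~1.

Suppose $m$ is finite. For a large enough finite set $V$ of variables, some
assignment to $V$ that lies in $E_m$ is inconsistent for $\cC(K^s)$. Since
$E_m$ is a cell of $K^s$, Lemma~\ref{le:sym} shows that all such assignments
are inconsistent. So $E_m$ is inconsistent. The skeleton gives
$E_m<\neg F_{m+1}$, and therefore $\neg F_{m+1}$ is inconsistent too. Every
formula of rank at least $m$ implies $E_m\vee\neg F_{m+1}$, and so is
inconsistent. This shows that $\oK[m]\subseteq\cC(K)$.

Items 2 and 3 follow from item~1, Lemma~\ref{le:sound} and
Theorem~\ref{the:LM}.
\end{proof}

\subsection{Three consequences}

Rational Monotonicity has a negative premise, and the intersection of all
rational relations containing $K$ is merely $K^p$~\cite[Section~4.2]{LM}.
For this reason, rational closure was defined there by means of a preference
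ordering on relations. For operations the difficulty disappears, since all five
postulates are rules with positive premises.

\begin{corollary}
\label{co:calculus}
Let $\Vdash$ be the least relation between bases and assertions such that
$\{\cA : K\Vdash\cA\}$ is always a preferential relation containing $K$, and
which is closed under the rules
\[
\frac{K\Vdash\cA\qquad K\cup\{\cA\}\Vdash\cB}{K\Vdash\cB}
\qquad\qquad
\frac{K\Vdash\cA\qquad K\Vdash\cB}{K\cup\{\cA\}\Vdash\cB}
\]
\[
\frac{\alpha\NI\beta\in K}{K\Vdash\alpha\wedge r\NI\beta}
\qquad\qquad
\frac{K\Vdash\cA}{\sigma K\Vdash\sigma\cA}
\]
where $r$ does not occur in $K$ and $\sigma$ is an elementary recoding. Then
$K\Vdash\cA$ iff $\cA\in\oK$.
\end{corollary}

This restates item~2 of Theorem~\ref{the:main}. It gives a sound and complete
calculus for rational closure in which no rule tests for satisfiability or for
the absence of a derivation.

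Section~3 of~\cite{LM} also studies two weaker rationality conditions.
\textbf{Disjunctive Rationality} says that a relation containing
$\alpha\vee\beta\NI\gamma$ contains $\alpha\NI\gamma$ or $\beta\NI\gamma$.
\textbf{Negation Rationality} says that a relation containing $\alpha\NI\beta$
contains $\alpha\wedge\gamma\NI\beta$ or $\alpha\wedge\neg\gamma\NI\beta$. It
is shown there that, for preferential relations, Rational Monotonicity implies
the former, the former implies the latter, and neither implication can be
reversed. Under the global postulates this hierarchy collapses.

\begin{corollary}
\label{co:collapse}
Let $\cC$ be cumulative and satisfy Preferentiality and Recoding. The
following are equivalent.
\begin{enumerate}
\item $\cC$ satisfies Irrelevance.
\item Every $\cC(K)$ satisfies Rational Monotonicity.
\item Every $\cC(K)$ satisfies Disjunctive Rationality.
\item Every $\cC(K)$ satisfies Negation Rationality.
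\item $\cC$ extends rational closure.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem~\ref{the:main}, item 1 implies items 2 and 5. By
Lemma~\ref{le:sound}, item 5 implies item 1. We have just recalled that 2
implies 3 and 3 implies 4.

Assume item 4. Let $\alpha\NI\beta\in K$, and let $r$ not occur in $K$. One of
$\alpha\wedge r\NI\beta$ and $\alpha\wedge\neg r\NI\beta$ is in $\cC(K)$.
Substituting $r\lra\false$ for $r$ leaves $K$ unchanged and exchanges these
two assertions, up to equivalence. So both are in $\cC(K)$, and item 1 holds.
\end{proof}

The third consequence replaces Recoding by a more familiar principle. Write
$q:=\psi$ for the assertion $\neg(q\lra\psi)\NI\false$. An operation
\emph{respects definitions} if
\[
\cA\in\cC(K)\quad\text{iff}\quad\cA\in\cC(K\cup\{q:=\psi\})
\]
whenever the variable $q$ does not occur in $K$, $\psi$ or $\cA$.

\begin{corollary}
\label{co:def}
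A cumulative operation that satisfies Preferentiality and respects definitions
satisfies Recoding. Rational closure is the only such operation that satisfies
Irrelevance and preserves consistency.
\end{corollary}
\begin{proof}
Let $\cA\in\cC(K)$, and suppose $p$ does not occur in $\varphi$. Take a
variable $q\ne p$ that does not occur in $K$, $\cA$ or $\varphi$. Let $\tau$
substitute $q\lra\varphi$ for $p$. The assertions $q:=(p\lra\varphi)$ and
$p:=(q\lra\varphi)$ have equivalent antecedents. In a preferential model of
either one, every state gives the same value to a formula and to its image
under $\tau$. Hence the bases
\[
K\cup\{q:=(p\lra\varphi)\}\qquad\text{and}\qquad
\tau K\cup\{p:=(q\lra\varphi)\}
\]
have the same preferential closure. By Lemma~\ref{le:recip}, they have the
same value under $\cC$. This value contains $\cA$, and so it contains
$\tau\cA$. Removing the definition of $p$, we get $\tau\cA\in\cC(\tau K)$. The
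same argument now allows us to substitute $p\lra\true$ for $q$. Up to
equivalent formulas, the result is the required instance of Recoding.

By Theorem~\ref{the:main}, it remains only to see that rational closure
respects definitions. Adding $q:=\psi$ to $K$ replaces each $F_i$ by
$F_i\wedge(q\lra\psi)$, as one sees by induction on $i$. This does not change
the rank of any formula without $q$.
\end{proof}

\subsection{Two variants}

If Rational Monotonicity and syntax independence are assumed from the start,
either half of cumulativity is enough. This variant also gives a result for
finite languages.

\begin{theorem}
\label{the:half}
Let $\cC$ be syntax independent, preserve consistency, satisfy Preferentiality
and Recoding, and have rational values. If it satisfies either Global Cut or
Global Cautious Monotonicity, it is rational closure. In the case of Global
Cut, this holds also when the language has only finitely many variables.
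\end{theorem}
\begin{proof}
We first show that $\cC(K^s)=\oK$. Take a ranked model of $\cC(K^s)$, and a
finite set $V$ of variables containing those of $K^s$. By Lemma~\ref{le:skel}
and preservation of consistency, the assignments to $V$ that occur in the
model are exactly those in $F_n$. Each has a least level at which it occurs.
Suppose two assignments $w,w'$ in the same layer had different least levels,
so that, say, $w<w'$. Lemma~\ref{le:sym} would give $w'<w$, and both would be
inconsistent. So the least level is constant on each layer. By the assertions
of $K^s$, it increases strictly from one layer to the next. Thus $\cC(K^s)$
and $\oK$ agree on formulas over $V$, and $V$ was arbitrary.

By syntax independence, $\cC(K)=\cC(K^s\cup K)$. Add the assertions of $K$ to
$K^s$ one at a time. Under Global Cautious Monotonicity we obtain
$\oK\subseteq\cC(K)$, and Theorem~\ref{the:rigid} applies.

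Under Global Cut, we show that the value remains $\oK$ at each step. The new
value is a rational relation $R$ with $K^s\subseteq R\subseteq\oK$. Let
$\alpha\NI\beta\in\oK$. If $\rk\alpha=\infty$, then $\alpha$ is inconsistent
for $R$. If $\rk\alpha=i<n$, then $\neg F_i\NI\neg\alpha$ is not in $\oK$, and
hence not in $R$. Rational Monotonicity puts $\alpha\NI F_{i+1}$ in $R$, and
$\alpha\wedge F_{i+1}\subseteq\beta$. In both cases $\alpha\NI\beta\in R$.
\end{proof}

With Neutrality as a postulate, propositional variables play no role.

\begin{theorem}
\label{the:boolean}
Take any logic with the classical Boolean connectives in which every
satisfiable formula splits into two disjoint satisfiable formulas. For finite
bases, define $\oK$ by ranks, as in Theorem~\ref{the:LM}. Then $K\mapsto\oK$
is the only cumulative operation that satisfies Preferentiality and Neutrality
and preserves consistency.
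\end{theorem}
\begin{proof}
The items of Lemma~\ref{le:order} are derived rules of preferential reasoning,
so they hold over any Boolean algebra. The ranked model formed by the layers
satisfies $K$, by the definition of $T_K$. Together with Lemma~\ref{le:skel},
this gives the remaining claims of Theorem~\ref{the:LM}. Cumulativity is
proved as in Lemma~\ref{le:sound}. Neutrality holds because conjoining a
neutral formula does not change the rank of a union of cells. Uniqueness
follows from Lemmas~\ref{le:lower}, \ref{le:demote} and~\ref{le:cut}, whose
proofs use only Boolean operations and splitting.
\end{proof}

This covers, for instance, assertions between first-order sentences over an
infinite supply of predicate symbols. It does not address the interaction of
defaults with quantifiers.

\subsection{Comparison with earlier work}

Rational closure has been characterized several times by a ranked model in
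which everything is as normal as possible~\cite{Pearl,BP,GGOP}. Those results
start from ranked models and a preference for low ranks.
Theorem~\ref{the:main} derives both.

The closest result in spirit is the characterization of maximum entropy by
Paris and Vencovsk\'a~\cite{PV}. Their principles of obstinacy, renaming and
open-mindedness correspond to cumulativity, Recoding and preservation of
consistency. The idea of solving a weaker, symmetric problem and transferring
the solution by obstinacy belongs to that tradition. What is particular to our
setting is that every base has a skeleton to which the idea applies, and that
we need not assume that the operation selects a single ranked model.

Representation independence was studied by Jaeger~\cite{Jae} for nonmonotonic
inference, and by Halpern and Koller~\cite{HK} for probabilistic inference. The
latter found that, together with a principle of irrelevance, it leaves
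essentially only monotonic entailment. Weydert~\cite{Wey} observed that
inheritance to exceptional classes conflicts with representation independence
when equivalent bases are treated alike. Heyninck, Booth, Meyer and
Spiegel~\cite{HBMS} distinguish several notions of equivalence and of language
independence, and test the known operations against them. Booth and
Varzinczak~\cite{BV} propose global postulates for a closure that is required
to satisfy only Disjunctive Rationality, and find that they cannot all be met.
By Corollary~\ref{co:collapse}, this weakening of Rational Monotonicity admits
no new operations as long as cumulativity and Recoding are kept. We know of no
earlier derivation of rational closure from postulates of the present kind.

\section{Can the hypotheses be weakened?}
\label{sec:sharp}

\subsection{Introduction}

We keep Preferentiality throughout. We first show that no other hypothesis of
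the uniqueness statement in Theorem~\ref{the:main} may be dropped. Recoding is
the most debatable of them, and we examine it separately.

\subsection{Dropping a postulate}

Without preservation of consistency, there are the truncations of
Lemma~\ref{le:sound}. Without Irrelevance, there is $K\mapsto K^p$.

\begin{example}[Without Global Cautious Monotonicity]
Consider the ranked models of $K$ whose levels are disjoint unions of cells of
$K$. Let $\cC(K)$ consist of the assertions that they all satisfy. The model
of $\oK$ is among them, so $\cC$ preserves consistency. Preferentiality,
Irrelevance and Recoding are immediate. If $\cA\in\cC(K)$, every model used
for $K$ is also used for $K\cup\{\cA\}$, which gives Global Cut. For
$K=\{p\NI q\}$, the model with successive levels $p\wedge q$, $p\wedge\neg q$
and $\neg p$ shows that $\neg q\NI\neg p$ is in $\oK-\cC(K)$.
\end{example}

\begin{example}[Without Global Cut]
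Let $\mu$ be the uniform probability on worlds. Let $2\theta_K$ be the least
of the numbers $1$ and $\mu(\alpha\wedge E_{\rk\alpha})$, where $\alpha$ ranges
over the antecedents of finite rank in $K$. Put $\alpha\NI\beta$ in $\cC(K)$
if $\rk(\alpha\wedge\neg\beta)=\infty$, or if there is a \emph{witness}
$i<\rk(\alpha\wedge\neg\beta)$ with $\mu(\alpha\wedge E_i)\ge\theta_K$.

This relation is preferential. For \textbf{And} and \textbf{Or}, use the
premise whose violation has the smaller rank. For \textbf{Cautious
Monotonicity}, a witness $i$ for $\alpha\NI\beta\wedge\gamma$ satisfies
$\alpha\wedge E_i\subseteq\beta$, and so is a witness for
$\alpha\wedge\beta\NI\gamma$. The other cases are immediate.

We have $K\subseteq\cC(K)\subseteq\oK$, and the factor $2$ ensures
Irrelevance. Recoding holds because recodings preserve $\mu$. Adding an
assertion of $\oK$ leaves the layers unchanged and cannot increase $\theta_K$,
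which gives Global Cautious Monotonicity. For $K=\{\true\NI p\}$ we have
$\theta_K=1/4$, and $r\wedge s\NI p$ is in $\oK-\cC(K)$.
\end{example}

\subsection{Which changes of vocabulary are needed?}

Identify the truth values with the field $\FF$. A \emph{recoding} is a
permutation $g$ of the worlds that, for some finite set $V$, permutes the
assignments to $V$ and leaves the other variables alone. It acts on formulas,
up to equivalence. A syntax independent operation with preferential values is
\emph{invariant} under $g$ if $\cA\in\cC(K)$ always implies $g\cA\in\cC(gK)$.

A \emph{signed renaming} is a recoding that permutes variables and negates
some of them. A recoding is \emph{affine} if all its coordinate functions are
affine over $\FF$. It is \emph{self-dual} if $g(x+\one)=g(x)+\one$ for all
$x$, where $\one$ is the vector whose coordinates are all $1$.

\begin{theorem}
\label{the:groups}
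Let $G$ be a group of recodings that contains the signed renamings. The
following are equivalent.
\begin{enumerate}
\item Rational closure is the only cumulative operation that satisfies
Preferentiality and Irrelevance, preserves consistency, and is invariant under
$G$.
\item Some member of $G$ is not affine, and some member of $G$ is not
self-dual.
\end{enumerate}
\end{theorem}

By Post's criterion~\cite{Post}, a set of truth functions that contains
negation is functionally complete iff it contains a function that is not
affine and a function that is not self-dual. So item~2 says that the
coordinate functions of the members of $G$ are functionally complete. For
example, the signed renamings and the single substitution of $p\lra(q\wedge r)$
for $p$ suffice.

\begin{proof}
Assume item 2. Rational closure is invariant under every recoding. Let $\cC$
be any operation as in item 1. Given $K$, $\cA$ and an elementary recoding
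$p\mapsto p\lra\varphi$, take a new variable $r$. The recoding that replaces
$p$ by $p\lra\varphi$ and $r$ by $r\lra\varphi$ changes either two truth
values or none. By Lemma~\ref{le:group} of Appendix~\ref{app}, it belongs to
$G$. On $K$ and $\cA$ it acts as the given elementary recoding. So $\cC$ is
coherent, and Theorem~\ref{the:main} gives item 1.

Now suppose item 2 fails. If all members of $G$ are affine, let $h(F)$ be the
affine hull of $F$, with $h(\false)=\false$. Otherwise all members of $G$ are
self-dual, and we let $h(F)=F\cup(F+\one)$. In either case $h(F)$ may be
computed over any finite set of variables containing those of $F$, with the
same result. Also $F\subseteq h(F)$, and $h$ commutes with $G$. Given $K$, put
$H_0=\false$ and
\[
H_{t+1}=
\begin{cases}
T_K(H_t)\wedge h(H_t) & \text{if this is not equivalent to $H_t$},\\
T_K(H_t) & \text{otherwise}.
\end{cases}
\]
These formulas use only the variables of $K$. They satisfy
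$H_t\subseteq H_{t+1}\subseteq T_K(H_t)\subseteq F_n$, and they increase
strictly until a fixed point of $T_K$ is reached. That fixed point must be
$F_n$. Let $\cC(K)$ be defined by the ranked model with levels
$H_{t+1}\wedge\neg H_t$.

If $\alpha\NI\beta\in K$ and $\alpha$ does not meet $H_t$, then
$H_{t+1}\subseteq\alpha\to\beta$. So $\cC(K)$ is a rational relation
containing $K$. It follows directly from the construction that $\cC$ preserves
consistency, satisfies Irrelevance and commutes with $G$.

For cumulativity, let $\alpha\NI\beta\in\cC(K)$ and
$K'=K\cup\{\alpha\NI\beta\}$. Here too, $H_{t+1}\subseteq\alpha\to\beta$
whenever $\alpha$ does not meet $H_t$. Hence
\[
H_{t+1}\subseteq T_{K'}(H_t)\subseteq T_K(H_t).
\]
If the first clause defined $H_{t+1}$, this gives
$T_{K'}(H_t)\wedge h(H_t)=H_{t+1}$. If the second did, it gives
$T_{K'}(H_t)=T_K(H_t)$. By induction, $K$ and $K'$ produce the same sequence.

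It remains to see that $\cC$ is not rational closure. In the affine case, take
$K=\{\true\NI s,\ \true\NI p\vee q\}$. Then $H_1=s\wedge(p\vee q)$, $H_2=s$
and $H_3=\true$, so $\neg p\wedge\neg q\NI s$ is in $\cC(K)-\oK$. In the
self-dual case, take $K=\{\true\NI p\wedge q\}$. Then $H_1=p\wedge q$,
$H_2=(p\lra q)$ and $H_3=\true$, so $\neg p\NI\neg q$ is in $\cC(K)-\oK$.
\end{proof}

In particular, the invariance under renaming proved
in~\cite[Section~5.4]{LM} cannot take the place of Recoding.

\section{Conclusion}

For finite bases, the question of~\cite{LM} has exactly one answer that is
coherent and preserves consistency. This does not make rational closure right
for every application. It does show that its well-known failure to let
exceptional classes inherit is forced by these requirements. Among
preferential, consistency-preserving operations that ignore new variables, any
alternative must give up cumulativity or depend on which notions are taken as
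primitive. An alternative that keeps all the conclusions of rational closure
must give up both halves of cumulativity.

We have proved nothing about infinite bases. Their layers need not be
definable by formulas, so the skeleton is not available. We leave open whether
some natural continuity postulate extends the characterization to the
admissible bases of~\cite{LM}.

\appendix
\section{The lemma on groups used in Theorem~\ref{the:groups}}
\label{app}

Recodings are the reversible gates of circuit theory. Aaronson, Grier and
Schaeffer~\cite{AGS} classified the sets of such gates that are closed under
composition with the help of auxiliary bits of prescribed value. We have no
such bits, so their result does not apply directly. We use the theory of
primitive permutation groups, as Boykett~\cite{Boy} did for related questions.

We rely on the following consequence of the O'Nan--Scott
theorem~\cite[Chapter~4]{DM} and of Guralnick's list of the subgroups of prime
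power index in finite simple groups~\cite{Gur}. That list depends on the
classification of the finite simple groups.

\begin{quote}
Let $H$ be a primitive permutation group on a set $W$ of size $2^d$, where
$d\ge3$ is prime. Then one of the following holds.
(a)~The set $W$ has the structure of a $d$-dimensional vector space over $\FF$
for which all members of $H$ are affine maps.
(b)~The number $\ell=2^d-1$ is prime, and $H$ is a subgroup of
$\mathrm{PGL}(2,\ell)$ acting on the projective line.
(c)~$H$ contains $\Alt(W)$.
\end{quote}

The primality of $d$ serves to exclude product actions, whose degrees have the
form $m^k$ with $m\ge5$ and $k\ge2$.

\begin{lemma}
\label{le:group}
Let $G$ be a group of recodings that contains the signed renamings, a recoding
$u$ that is not affine, and a recoding $v$ that is not self-dual. Then $G$
contains every recoding that always changes an even number of truth values.
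\end{lemma}
\begin{proof}
Enumerate the variables as $x_1,x_2,\dots$. Let $G_N$ consist of the members
of $G$ that involve only $x_1,\dots,x_N$, viewed as permutations of
$\Omega=\FF^N$. It contains the translations and the permutations of the
coordinates. Let $\Omega_0$ and $\Omega_1$ be the sets of vectors of even and
of odd weight.

We begin with a remark on partitions. A partition of a vector space that is
invariant under translations consists of the cosets of a subspace. The only
subspaces of $\Omega$ invariant under permutations of the coordinates are
$\{0\}$, $\{0,\one\}$, $\Omega_0$ and $\Omega$. Indeed, adding a nonconstant
vector to its image under a suitable transposition gives a vector of weight
two, and these vectors span $\Omega_0$.

We distinguish two cases. In each, $d$ is a prime that may be taken as large
as we wish.

\emph{Case 1: some $G_N$ does not preserve the partition
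$\{\Omega_0,\Omega_1\}$.} The same is then true for every larger $N$. Put
$N=d$, $W=\Omega$ and $H=G_N$.

\emph{Case 2: every $G_N$ preserves this partition.} Put $N=d+1$, which is
even, and $W=\Omega_0$. Let $H$ be the subgroup of index two in $G_N$ that
maps $W$ to itself. After composing $u$ and $v$ with the negation of a
variable if necessary, we may assume that they lie in $H$.

\medskip
\emph{The action of $H$ on $W$ is primitive.} The group $H$ contains the
translations of $W$ and the permutations of the coordinates. By the opening
remark, and by the hypothesis of Case 1, the only partition to be excluded is
the one into pairs $\{x,x+\one\}$. Choose $x$ with $v(x+\one)\ne v(x)+\one$.
By changing a coordinate that $v$ does not involve, we may take $x\in W$. So
$v$ does not preserve this partition.

\medskip
\emph{The group induced by $H$ on $W$ contains $\Alt(W)$.} The transposition
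of the coordinates $i$ and $j$ fixes exactly half of $W$, namely the zero set
of $x_i+x_j$. This excludes (b), since a nontrivial member of
$\mathrm{PGL}(2,\ell)$ fixes at most two points.

Suppose (a) holds. The vector space structure it provides need not be the
usual one. Let $M$ be the space of functions $W\to\FF$ that are affine for
this structure. It has dimension $d+1$ and is closed under composition with
members of $H$. The fixed set of an affine map, if it has $2^{d-1}$ points, is
a hyperplane. So $M$ contains every $x_i+x_j$. These functions and the
constant $1$ span a subspace $M_0$ of dimension $d$. (The $x_i+x_j$ span a
space of dimension $N-1$ on $\Omega$, and of dimension $N-2$ on $\Omega_0$
when $N$ is even.) All members of $M_0$ are affine in the usual sense.

Let $u$ involve only $x_1,\dots,x_k$, where we may assume $2k<N$. Let its
$j$-th coordinate function $f$ be non-affine. Then $M$ contains
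\[
(x_j+x_N)\circ u=f(x_1,\dots,x_k)+x_N .
\]
By a permutation of the coordinates, it also contains
$f(x_{k+1},\dots,x_{2k})+x_N$. The coordinates $x_1,\dots,x_{N-1}$ vary freely
on $W$. Hence neither of these two functions, nor their sum, is affine in the
usual sense. They are therefore linearly independent modulo $M_0$, and
$\dim M\ge d+2$. This contradiction leaves only (c).

\medskip
In Case 1 the proof is complete. A recoding that involves only
$x_1,\dots,x_{N-1}$ is an even permutation of $\Omega$, so it lies in $G$, and
$N$ is arbitrarily large.

In Case 2, conjugation by the negation of a variable shows that the group
induced by $H$ on $\Omega_1$ contains $\Alt(\Omega_1)$. The commutator subgroup
$D$ of $H$ is thus a subgroup of $\Alt(\Omega_0)\times\Alt(\Omega_1)$ that
projects onto both factors. The factors are simple. By Goursat's lemma, $D$ is
either the whole product or the graph of an isomorphism.

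An isomorphism between alternating groups of degree larger than six is induced
by a bijection, here $\iota:\Omega_0\to\Omega_1$. If $D$ were its graph, the
pairs $\{x,\iota x\}$ would be the classes of points that have the same
stabilizer in $D$. Since $D$ is normal in $G_N$, they would form a partition
invariant under $G_N$. By the opening remark, $\iota x=x+\one$. But $N$ is
even, so $x$ and $x+\one$ have the same parity, which is a contradiction.

Hence $G_N$ contains $\Alt(\Omega_0)\times\Alt(\Omega_1)$. Consider a recoding
that preserves parity and involves only $x_1,\dots,x_{N-2}$. On each of
$\Omega_0$ and $\Omega_1$ its cycles come in pairs, one for each value of
$x_{N-1}$. It is therefore even on both, and lies in $G$. Since $N$ is
arbitrarily large, the lemma follows.
\end{proof}

\end{document}
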